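\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pra}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Near-Optimal Monte Carlo and Network Approximation of High-Dimensional Integro-Differential Equations from Point Values of Lipschitz Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how the cost of solving a linear parabolic integro-differential equation at a point depends on the accuracy $\varepsilon$, when the jump coefficient $c(t,x,z)$ can only be evaluated pointwise. The coefficients are Lipschitz in space and $1/2$-H\"older in time. The size and the Lipschitz constant of $c$ are controlled by a known function of $z$ with finite second and fourth moments under the L\'evy measure. No product structure and no regularity in $z$ are assumed. If the equation contains the Laplacian, then $\varepsilon^{-2}$ evaluations suffice, up to logarithms and a polynomial in the dimension, whatever the activity of the jumps. More generally, for a Laplacian with coefficient $\kappa^2/2$, $0\le\kappa\le1$, and jumps of order at most $\alpha\in[1,2]$, we prove matching upper and lower bounds $\varepsilon^{-2}\max\{\varepsilon,\kappa\}^{-2(\alpha-1)}$ on the worst-case cost. If truncated compensators are supplied, the cost is $\varepsilon^{-2}$ even for $\kappa=0$. When $c$ is bounded in $x$, the algorithm gives a network with coefficient gates that approximates the solution on the entire domain, in a weighted $L^2$ norm, with the same dependence on $\varepsilon$.
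\end{abstract}

\section{Introduction}

Let $\kappa\in[0,1]$, and let $\nu$ be a possibly infinite measure on $\Z=\R^d\setminus\{0\}$. We study the partial integro-differential equation (PIDE)
\begin{equation}\label{pide}
\begin{cases}
-\partial_tu=\mathcal L_tu+a\cdot\nabla u+b&\text{on }[0,1)\times\R^d,\\
u(1,\cdot)=g,
\end{cases}
\end{equation}
where
\[
\mathcal L_tu=\frac{\kappa^2}2\Delta u+\frac12\tr(\sigma\sigma^\top\nabla^2u)
+\int_\Z\bigl[u(t,x+c(t,x,z))-u-c(t,x,z)\cdot\nabla u\bigr]\nu(\dd z).
\]
Any other fixed time horizon reduces to this one by scaling. We ask how many evaluations of the coefficients are needed to compute $u$ with error $\varepsilon$, and how small a network can represent $u$ on the whole domain.

Without jumps, multilevel Monte Carlo \cite{Giles} needs $\varepsilon^{-2}$ evaluations up to logarithms. With a general jump coefficient there are no increments of a driving process to simulate. Moreover, the compensator of the large jumps and the covariance of the small jumps are integrals that change with the state and are not available in closed form.

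Our starting point is the work of Baranek \cite{Baranek}, which treats $\kappa=1$, $\sigma=0$ and a finite measure $\nu$ with mass at most logarithmic in $d$. There the compensator is replaced by an average over sampled marks, and a frozen Euler--Monte Carlo estimator is read as a network whose gates may evaluate the coefficients. The resulting parameter bound is polynomial in $d$, with exponent at least four in $\varepsilon^{-1}$. Earlier, Gonon and Schwab \cite{GS} constructed ReLU networks of polynomial size, also with a sampled compensator. They assume that $c$ has product form or that the variance of the small jumps decays polynomially. Polynomial bounds for nonlinear problems with jumps are given in \cite{NNW,NNS}.

Explicit rates are known when more information about the jumps is available. For $c(x,z)=c_0(x)z$ and Lipschitz path functionals, Dereich and Heidenreich \cite{DH} reach the cost exponent two when the Blumenthal--Getoor index $\beta$ is at most one. With the Gaussian replacement of small jumps \cite{AR} and a nondegeneracy condition on them, Dereich \cite{Dereich} obtains the exponent $6\beta/(4-\beta)$ for $\beta\ge4/3$, which tends to six as $\beta\to2$. Bossy and Maurer \cite{BM} treat scalar equations with general $c$; their scheme computes the compensator and the small-jump variance at every step. For a single infinitely divisible law, Chi \cite{Chi} improves on the Gaussian replacement by matching further cumulants.

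We work with coefficients that are Lipschitz in $x$ and $1/2$-H\"older in $t$, and with an envelope $\rho(z)\in L^2(\nu)\cap L^4(\nu)$ for $c$. The precise assumptions are in Section~\ref{sec:prelim}. We say that the jumps have order at most $\alpha\in[1,2]$ if $\int_{\rho>\delta}\rho\,\dd\nu=O(\delta^{1-\alpha})$ as $\delta\to0$. This always holds for $\alpha=2$. Theorem~\ref{thm:point} and Corollary~\ref{cor:lower} show that the worst-case number of point evaluations needed to compute $u(s,x)$ with root mean square error $\varepsilon$ is
\begin{equation}\label{rate}
\varepsilon^{-2}\max\{\varepsilon,\kappa\}^{-2(\alpha-1)},
\end{equation}
up to logarithms and a polynomial in $d+\norm x^2$. We draw three conclusions under these assumptions.
\begin{itemize}
\item For $\kappa=1$, as in \cite{Baranek}, the Monte Carlo exponent two is attained for every jump activity, from point values of $c$ alone.
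\item As the Laplacian vanishes, the cost rises to $\varepsilon^{-2\alpha}$. The compensator is the only cause: if its truncations are supplied, the exponent is two for all $\kappa$ and $\alpha$, still without any access to the covariance of the small jumps.
\item If $c$ is bounded in $x$, one network in the sense of \cite{Baranek}, of size \eqref{rate} up to logarithms and a polynomial in $d$, approximates $u$ on $[0,1]\times\R^d$ in a weighted $L^2$ norm (Theorem~\ref{thm:net}).
\end{itemize}
Our assumptions do not contain those of \cite{Baranek}, where smaller H\"older exponents and slowly growing Lipschitz constants are allowed.

The algorithm does not estimate the two integrals. We perturb the Euler scheme by a small Gaussian noise arranged on a dyadic tree, and represent the part of the path that has not yet been observed by a random mean and a random covariance matrix. Each evaluation of $c$ changes this matrix by a rank-one term of either sign. On average these changes reproduce the full nonlocal generator, with an error that decays faster than any power of the sampling effort.

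Several ingredients come from elsewhere. The dyadic noise is the binary tree mechanism of differential privacy \cite{DNPR,CSS}. Representing one Markov process as a mixture governed by another is an intertwining in the sense of \cite{RP}. Reducing injected noise to offset the variance of a sampled drift is used in Langevin algorithms \cite{VZT}, and the trace-exponential estimate follows \cite{AW,Tropp}. The new steps are the rank-one rule of Lemma~\ref{lem:mark} and the adaptive sampler of Proposition~\ref{prop:sampler}.

\section{Preliminaries}\label{sec:prelim}

The symbol $\norm\cdot$ stands for the Euclidean or Frobenius norm, and $\preceq$ for the order of symmetric matrices. For a signed measure $\pi$ we put $\norm\pi_{\rm var}=\sup_{|\phi|\le1}\int\phi\,\dd\pi$. Fix $K\ge1$ and $\alpha\in[1,2]$. Constants $C$ depend only on $K$ and may change from line to line.

Let $\nu$ be $\sigma$-finite, let $\rho:\Z\to(0,\infty)$ be Borel, and put
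\[
m(\delta)=\int_{\{\rho>\delta\}}\rho\,\dd\nu .
\]
\begin{enumerate}[label=(N.\arabic*),leftmargin=3.5em]
\item\label{N1} $\int\rho^2\,\dd\nu\le1$ and $\int\rho^4\,\dd\nu\le K$.
\item\label{N2} $m(\delta)\le K\delta^{1-\alpha}$ for $0<\delta\le1$.
\end{enumerate}
Condition \ref{N1} gives $\nu(\rho>\delta)\le\delta^{-2}$ and $m(\delta)\le\delta^{-1}$. Hence \ref{N2} is no restriction for $\alpha=2$. Every L\'evy measure satisfies \ref{N1} with $\rho$ a multiple of $\min\{1,\norm z\}$.

The functions $a,c$ take values in $\R^d$, $\sigma$ in $\R^{d\times d}$, and $b,g$ in $\R$. All are Borel. With $\varrho=\norm{x-y}+\sqrt{d\,|t-t'|}$, we assume the following for all values of the arguments.
\begin{enumerate}[label=(A.\arabic*),leftmargin=3.5em]
\item\label{A1} $\norm{a(t,x)-a(t',y)}+\norm{\sigma(t,x)-\sigma(t',y)}\le K\varrho$ and $\norm{a(t,0)}+\norm{\sigma(t,0)}\le K\sqrt d$.
\item\label{A2} $\norm{c(t,x,z)-c(t',y,z)}\le K\rho(z)\varrho$ and $\norm{c(t,0,z)}\le K\sqrt d\,\rho(z)$.
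\item\label{A3} $b(t,\cdot)$ and $g$ are $K$-Lipschitz, and $|b(t,0)|+|g(0)|\le K\sqrt d$.
\end{enumerate}
Only the network theorem uses the next two conditions.
\begin{enumerate}[label=(F.\arabic*),leftmargin=3.5em]
\item\label{F1} $\norm{c(t,x,z)}\le K\sqrt d\,\rho(z)$ for all $t,x,z$.
\item\label{F2} The weight $\mu_f$ is a probability measure on $[0,1]\times\R^d$ with $\int\norm x^2\,\dd\mu_f\le Kd$.
\end{enumerate}

Let $W,W'$ be independent $d$-dimensional Wiener processes. Let $\mu$ be an independent Poisson random measure with intensity $\dd t\,\nu(\dd z)$, and let $\tilde\mu$ be its compensated version. For $(s,x)\in[0,1]\times\R^d$ the equation
\[
\dd X_t=a(t,X_t)\dd t+\sigma(t,X_t)\dd W_t+\kappa\,\dd W'_t+\int_\Z c(t,X_{t-},z)\tilde\mu(\dd t,\dd z),\qquad X_s=x,
\]
has a unique strong solution \cite[Section 6.2]{Applebaum}. By the solution of \eqref{pide} we mean the Feynman--Kac function
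\begin{equation}\label{FK}
u(s,x)=\E\Bigl[g(X_1)+\int_s^1b(t,X_t)\,\dd t\Bigr];
\end{equation}
see \cite{BBP} for its relation to viscosity solutions. Throughout,
\[
V=d+\norm x^2 .
\]
The Burkholder--Davis--Gundy (BDG) inequality holds in Hilbert spaces \cite{MR}, so its constants do not depend on $d$. With Gr\"onwall's lemma it gives $\E\sup_t\norm{X_t}^2\le CV$ and $|u(s,x)|\le C\sqrt V$.

An \emph{algorithm} is a measurable randomized procedure that knows $d,K,\alpha,\kappa,\nu,\rho$ and learns about $a,\sigma,b,c,g$ through adaptively chosen point evaluations. Its \emph{cost} is the expected number of evaluations, in the worst case over the coefficients. We say that \emph{compensators are supplied} if it may also request
\[
\int_{\{\rho>\delta\}}c(t,x,z)\,\nu(\dd z)
\]
for any $(t,x,\delta)$, at the price of one evaluation. These integrals vanish, for example, if $\nu$ and $\rho$ are symmetric and $c$ is odd in $z$. When we count other operations, we use real arithmetic with elementary functions. We then charge one unit for computing the mass of, or drawing from, any of the finite measures $1_{\rho>\delta}\,\nu$, $\rho1_{\rho>\delta}\,\nu$ and $\rho^21_{\rho\le\delta}\,\nu$.

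Section~\ref{sec:alg} builds the sampler, applies it to Euler trajectories, and derives the two upper bounds. Section~\ref{sec:lower} proves the lower bounds.

\section{Approximation algorithm}\label{sec:alg}

\subsection{Gaussian mixtures for a single mark}

Let $L\ge1$ be a precision parameter. With an absolute constant $C_0\ge4$, fixed in the next proof, set
\[
B=C_0L^3,\qquad q=\frac1{4B},\qquad \tau=\frac1{\sqrt{2BL}} .
\]
For a function $\phi$ on $\R^D$ we write $\av\phi_{w,P}=\int\phi\,\dd\N(w,P)$.

\begin{lemma}\label{lem:mark}
There are probability densities $p_r$ on $\R$, $r\in[0,1]$, depending only on $r$ and $L$, with the following property. Let $\phi\in C_b^\infty(\R^D)$ with $|\phi|\le1$, let $w,v\in\R^D$, and let $P\succeq Bvv^\top$. If $r\in(0,1]$ and $Y$ has density $p_r$, then
\begin{multline}\label{small}
\Bigl|(1-q)\av\phi_{w,P+vv^\top}+q\,\E\av\phi_{w+Yv,P-Bvv^\top}-\av\phi_{w,P}\\
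-r^{-2}\av{\phi(\cdot+rv)-\phi-rv\cdot\nabla\phi}_{w,P}\Bigr|\le e^{-L}.
\end{multline}
If $Y$ has density $p_0$, then
\begin{equation}\label{comp}
\Bigl|\E\av\phi_{w+Yv,P-Bvv^\top}-\av\phi_{w,P}+\av{v\cdot\nabla\phi}_{w,P}\Bigr|\le e^{-L}.
\end{equation}
Each $p_r$ can be sampled with a bounded expected number of operations.
\end{lemma}

\begin{proof}
In this proof all constants are absolute. Let $\gamma_t$ be the density of $\N(0,t)$ on $\R$. For $r\in(0,1]$ define
\[
T_r(y)=\gamma_B(y)+r^{-2}\bigl[\gamma_B(y-r)-\gamma_B(y)+r\gamma_B'(y)\bigr],
\qquad \pi_r=\gamma_{B+1}+4B\,(T_r-\gamma_{B+1}),
\]
and put $\pi_0(y)=\gamma_B(y)+\gamma_B'(y)=(1-y/B)\gamma_B(y)$. Every $\pi_r$ has integral one. We show that it is nearly nonnegative.

Apply Taylor's formula in $y$ to $T_r$, and in $t$ to $\gamma_t$, using $\partial_t\gamma_t=\gamma_t''/2$. Both $T_r$ and $\gamma_{B+1}$ equal $\gamma_B+\gamma_B''/2$ up to a remainder, and
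\[
|T_r(y)-\gamma_{B+1}(y)|\le\frac16\sup_{|y'|\le1}|\gamma_B^{(3)}(y-y')|+\frac18\sup_{B\le t\le B+1}|\gamma_t^{(4)}(y)| .
\]
Put $\xi=|y|/\sqrt B$. For $B\le t\le B+1$, $|y'|\le1$ and $j\le4$ we have
\[
|\gamma_t^{(j)}(y-y')|\le CB^{-j/2}(1+\xi)^j\gamma_t(y-y'),\qquad
\gamma_t(y-y')\le\sqrt2\,e^{|y|/B}\gamma_{B+1}(y).
\]
Therefore, for $r\in(0,1]$,
\begin{equation}\label{ratio}
\Bigl|\frac{\pi_r(y)}{\gamma_{B+1}(y)}-1\Bigr|\le C\Bigl[\frac{(1+\xi)^3}{\sqrt B}+\frac{(1+\xi)^4}B\Bigr]e^{\xi/\sqrt B},
\qquad
\Bigl|\frac{\pi_0(y)}{\gamma_B(y)}-1\Bigr|=\frac\xi{\sqrt B}.
\end{equation}
For every $B\ge1$ both right-hand sides are at most $C(1+\xi)^4e^\xi$, and $y/\sqrt B$ has variance at most two under both Gaussian densities. Hence there is $C_1$, independent of $C_0$, such that
\[
\int_{\{\xi>C_1\sqrt L\}}|\pi_r|\le\tfrac12e^{-L}\qquad\text{for all }r\in[0,1].
\]
Now choose $C_0$ so large that the right-hand sides in \eqref{ratio} are at most $1/2$ on $\{\xi\le C_1\sqrt L\}$. Let $p_r$ be the normalized restriction of $\pi_r$ to this set. Then $\int|p_r-\pi_r|\le e^{-L}$. Rejection sampling from $\gamma_{B+1}$ or $\gamma_B$ has acceptance probability at least $1/2$.

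Put $\psi(y)=\av\phi_{w+yv,P-Bvv^\top}$. Then $|\psi|\le1$, $\av\phi_{w,P}=\int\psi\gamma_B$ and $\av\phi_{w,P+vv^\top}=\int\psi\gamma_{B+1}$. After an integration by parts, the expression in \eqref{small} becomes
\[
\int\psi\,\bigl[(1-q)\gamma_{B+1}+qp_r-T_r\bigr]=q\int\psi\,(p_r-\pi_r).
\]
In the same way, the expression in \eqref{comp} is $\int\psi\,(p_0-\pi_0)$.
\end{proof}

In \eqref{small} the covariance gains $(1-q)vv^\top$ and loses $\frac14vv^\top$ on average. This surplus allows the rule to be repeated many times.

\subsection{Sampling noisy observations of a jump process}

An \emph{observed system} consists of a partition $J_1,\dots,J_N$ of $\{1,\dots,D\}$, durations $h_k\ge0$, hidden vectors $Z_k\in\R^D$, and records $H_k$. Initially $Z_0\sim\N(0,I)$ and $H_0$ is empty. Before step $k$, the record $H_{k-1}$ determines in a Borel way
\[
\beta_k\in\R^D,\qquad A_k\succeq0,\qquad f_k:\Z\to\R^D,\qquad\delta_k\in(0,1],\qquad\Gamma_k\ge0 .
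\]
The entries of $\beta_k$, $A_k$ and $f_k$ vanish at the \emph{revealed} coordinates $J_1\cup\dots\cup J_{k-1}$. With a fresh standard normal vector $\zeta_k$ and a fresh copy $\mu_k$ of $\mu$, set
\[
Z_k=Z_{k-1}+h_k\beta_k+\sqrt{h_k}\,A_k^{1/2}\zeta_k+\int_0^{h_k}\!\!\int_\Z f_k(z)\,\tilde\mu_k(\dd t,\dd z).
\]
The record $H_k$ consists of $H_{k-1}$, the coordinates of $Z_k$ in $J_k$, and the atoms of $\mu_k$ in $(0,h_k]\times\{\rho>\delta_k\}$. We require, for all $z$,
\begin{enumerate}[label=(S.\arabic*),leftmargin=3.5em]
\item\label{S1} $\norm{f_k(z)}\le\tau\rho(z)/\delta_k$,
\item\label{S2} $f_k(z)f_k(z)^\top\preceq\Gamma_k\,\rho(z)^2A_k$.
\end{enumerate}
The \emph{work} of the system is the random number
\[
\mathcal W=\sum_{k=1}^N(1+h_k\omega_k),\qquad \omega_k=3\delta_k^{-2}+2B\,\Gamma_k\,m(\delta_k)^2 .
\]

We now describe a sampler for the record, with a deterministic budget $Q$. It keeps a mean $w$ and a covariance $P$ for the unrevealed coordinates, starting from $(0,I)$. It halts before step $k$ if $\sum_{j\le k}(1+h_j\omega_j)>Q$. Otherwise, dropping the index $k$, it puts $M=\delta^{-1}+2B\Gamma m(\delta)$ and runs for time $h$. Between marks, $\dot w=\beta$ and $\dot P=A$. Two independent Poisson streams of marks act as follows.
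\begin{itemize}
\item \emph{Small-jump marks} have intensity $r^21_{\rho\le\delta}\,\nu(\dd z)\dd t$, where $r=\rho(z)/\delta$. Put $v=f(z)/r$. With probability $1-q$, replace $P$ by $P+vv^\top$. With probability $q$, draw $Y$ from $p_r$ and replace $(w,P)$ by $(w+Yv,P-Bvv^\top)$.
\item \emph{Compensator marks} have intensity $M\rho1_{\rho>\delta}\,\nu(\dd z)\dd t$. Put $v=f(z)/(M\rho(z))$, draw $Y$ from $p_0$, and replace $(w,P)$ by $(w+Yv,P-Bvv^\top)$.
\end{itemize}
The sampler \emph{fails}, and halts, as soon as $P\succeq\frac12I$ is violated. If it reaches time $h$, it draws Poisson atoms on $(0,h]\times\Z$ with intensity $1_{\rho>\delta}\,\nu(\dd z)\dd t$, records them, and adds their values $f(z)$ to $w$. Finally it draws the coordinates in $J_k$ from their marginal under $\N(w,P)$, records them, and replaces $(w,P)$ by the conditional mean and covariance of the remaining coordinates.

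By \ref{N1}, the marks and the atoms together have rate at most $\omega_k$. Each uses one value of $f_k$. The expected number of steps, marks and atoms is therefore at most $Q$.

\begin{proposition}\label{prop:sampler}
Assume \ref{N1}, \ref{S1} and \ref{S2}. Let $\mathbf P$ be the law of $H_N$ restricted to the event $\{\mathcal W\le Q\}$. Let $\widehat{\mathbf P}$ be the law of the sampler's record restricted to the event that it completes all steps. Then
\[
\bigl\Vert\mathbf P-\widehat{\mathbf P}\bigr\Vert_{\rm var}\le(D+Q)e^{-L}.
\]
The same holds without \ref{S2}, and with $\Gamma_k=0$, if the compensator marks are omitted and $\dot w=\beta_k-\int_{\rho>\delta_k}f_k\,\dd\nu$.
\end{proposition}

\begin{proof}
\emph{Step 1: the probability of failure.} By \ref{S1}, every mark has $\norm v\le\tau$. Thus $Bvv^\top\preceq\frac12I$, and Lemma~\ref{lem:mark} applies to every update made before halting.

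Let $S_t$ be the $D\times D$ matrix that accumulates all changes of $P$ up to the running time $t$, except those caused by conditioning. Gaussian conditioning is a Schur complement, and later changes vanish on revealed rows and columns. By induction, the revealed block of $I+S_t$ is positive definite, and $P_t$ is its Schur complement. That is,
\[
y^\top P_ty=\min_{y'}\,(y',y)^\top(I+S_t)(y',y),
\]
where $y'$ ranges over the revealed coordinates. So $I+S_t\succeq0$ throughout, and failure forces $S_t$ to have an eigenvalue below $-1/2$.

Let $\theta=2L$ and $\Psi_t=\tr e^{-\theta S_t}$, stopped when the sampler halts. This process is bounded, starts at $D$, and exceeds $e^L$ at a failure. We show that it is a supermartingale. For a symmetric change $X$ of $S$, the Golden--Thompson inequality $\tr e^{X_1+X_2}\le\tr(e^{X_1}e^{X_2})$ gives
\[
\tr e^{-\theta(S+X)}-\tr e^{-\theta S}\le\tr\bigl[e^{-\theta S}(e^{-\theta X}-I)\bigr].
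\]
Consider a small-jump mark and put $y=\theta\norm v^2\le1/B\le1/4$. Given the mark, the mean of $e^{-\theta X}-I$ is the orthogonal projection onto $v$ multiplied by
\[
(1-q)(e^{-y}-1)+q(e^{By}-1)\le-\frac y2+2qBy=0 .
\]
For a compensator mark, $e^{-\theta X}-I\preceq2\theta Bvv^\top$. By \ref{S2}, the integral of this bound against the intensity is
\[
\frac{2\theta B}M\int_{\rho>\delta}\frac{ff^\top}\rho\,\dd\nu\preceq\frac{2\theta B\,\Gamma m(\delta)}M\,A\preceq\theta A .
\]
Between marks, $\dot\Psi=-\theta\tr(e^{-\theta S}A)$, which cancels this contribution. Conditioning does not change $S$. The maximal inequality for supermartingales now gives
\begin{equation}\label{fail}
\Pra(\text{failure})\le De^{-L}.
\end{equation}

\emph{Step 2: one step of the sampler.} Condition on the past at the start of a step, and let $(w_0,P_0)$ be the current state. Let $\Lambda_t$ be the convolution semigroup on the unrevealed coordinates with generator
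\[
\mathcal A\phi=\beta\cdot\nabla\phi+\tfrac12\tr(A\nabla^2\phi)+\int_{\rho\le\delta}\bigl[\phi(\cdot+f)-\phi-f\cdot\nabla\phi\bigr]\dd\nu-\int_{\rho>\delta}f\cdot\nabla\phi\,\dd\nu .
\]
The true increment has law $\Lambda_h$ once the sum over the recorded atoms is removed, and it is then independent of these atoms.

Take $\phi\in C_b^\infty$ with $|\phi|\le1$ and put $\phi_t=\int\phi(\cdot+y)\Lambda_{h-t}(\dd y)$. Then $\phi_t\in C_b^\infty$, $|\phi_t|\le1$ and $\partial_t\phi_t=-\mathcal A\phi_t$. We compute the drift of $\av{\phi_t}_{w_t,P_t}$ before the failure time $t_*$. The motion between marks produces the first two terms of $\av{\mathcal A\phi_t}_{w_t,P_t}$. Since $rv=f$, estimate \eqref{small} shows that the small-jump marks produce the third term. Since $M\rho v=f$, estimate \eqref{comp} shows that the compensator marks produce the fourth. In both cases the error is at most $e^{-L}$ times the rate of the marks. The four terms cancel the derivative of $\phi_t$, so Dynkin's formula gives
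\[
\bigl|\E\av{\phi_{h\wedge t_*}}_{w_{h\wedge t_*},P_{h\wedge t_*}}-\av{\phi_0}_{w_0,P_0}\bigr|\le h\omega e^{-L}.
\]
Smooth test functions determine the variation norm. Hence
\begin{equation}\label{onestep}
\bigl\Vert\N(w_0,P_0)*\Lambda_h-\E\bigl[\N(w_h,P_h)1_{t_*>h}\bigr]\bigr\Vert_{\rm var}\le\Pra(t_*\le h)+h\omega e^{-L}.
\end{equation}

\emph{Step 3: summation.} Let $\mathbf P_k$ be the law of $(H_k,Z_k)$ on the event that the first $k$ steps fit in the budget. Then $\mathbf P_k=\mathbf P_{k-1}\mathcal K_k$ for a sub-Markov kernel $\mathcal K_k$. On the event that the sampler completes step $k$, extend its revealed coordinates to a full vector by a draw from the current $\N(w,P)$. Let $\widehat{\mathbf P}_k$ be the joint law of its record and this vector on that event. Note that $\widehat{\mathbf P}_0=\mathbf P_0$.

Adding the atoms and recording the block $J_k$ applies the same Markov kernel to both measures in \eqref{onestep}. Drawing a Gaussian block and then the conditional remainder is the same as drawing the whole Gaussian vector. Averaging \eqref{onestep} over the past therefore yields
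\[
\bigl\Vert\widehat{\mathbf P}_{k-1}\mathcal K_k-\widehat{\mathbf P}_k\bigr\Vert_{\rm var}\le\Pra(\text{failure in step }k)+e^{-L}\,\E\bigl[h_k\omega_k1_{\text{step $k$ is started}}\bigr].
\]
Sub-Markov kernels contract the variation norm. Summing over $k$, and using \eqref{fail} and the budget, proves the first claim. In the variant without compensator marks, the fourth term of $\mathcal A$ is produced exactly by $\dot w$, and \ref{S2} is not used.
\end{proof}

\subsection{Euler trajectories with dyadic noise}

The sampler needs Gaussian noise in every observation. Independent noise in each Euler increment would accumulate too quickly, so we observe sums over dyadic blocks.

Fix $(s,x)$ and a level $\ell\ge0$. Put $n=2^\ell$, $h=1/n$ and $t_k=\max\{s,kh\}$. For $1\le k\le n$, let $k^-$ be $k$ minus the largest power of two dividing $k$. Blocks $(k^-,k]$ of equal length are disjoint, so each index belongs to at most $\ell+1$ blocks.

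Take a further independent Wiener process $W''$ and independent standard normal vectors $G_1,\dots,G_n$ in $\R^d$. Let $y_k=\bar X_{k-1}$, and let $a_k,\sigma_k,c_k(z)$ be the coefficients evaluated at $(t_{k-1},y_k)$. Starting from $\bar X_0=x$, define
\begin{align}
\Delta_k&=\int_{t_{k-1}}^{t_k}\Bigl[a_k\,\dd t+\sigma_k\,\dd W_t+\kappa\,\dd W'_t+\sqrt h\,\dd W''_t+\int_\Z c_k(z)\,\tilde\mu(\dd t,\dd z)\Bigr],\label{incr}\\
\bar X_k&=\bar X_{k^-}+\sum_{k^-<j\le k}\Delta_j+\sqrt h\,G_k .\label{tree}
\end{align}
The output is the step function with $\widehat X^\ell_1=\bar X_n$ and
\[
\widehat X^\ell_t=\bar X_{k-1}+\int_{(t_{k-1},t]}\int_{\{\rho>\sqrt h\}}c_k(z)\,\mu(\dd t',\dd z),\qquad t\in[t_{k-1},t_k).
\]

For $\ell\ge1$ we also run a \emph{companion} $\check X^\ell$. It is the scheme of level $\ell-1$, with the same $W$ and $\mu$, with fresh copies of $W''$ and of the vectors $G_i$, and with $W'$ replaced by a process $\check W'$. Let $\check y_k$ be the point at which the companion freezes its coefficients during the fine step $k$. On this step, with one more independent Wiener process $W^\perp$, set
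\begin{gather*}
\Theta_k=\norm{y_k-\check y_k}+\sqrt{dh},\qquad \chi_k=\min\{1,\Theta_k^2/d\},\\
\dd\check W'=(1-\chi_k)\,\dd W'+\sqrt{2\chi_k-\chi_k^2}\;\dd W^\perp .
\end{gather*}
This slight decorrelation will give \ref{S2} for the difference of the two paths.

\begin{lemma}\label{lem:euler}
Assume \ref{N1}, \ref{A1} and \ref{A2}. Then
\[
\E\max_k\norm{\bar X_k}^4\le CV^2,\qquad
\E\sup_{s\le t\le1}\bigl\Vert X_t-\widehat X_t^\ell\bigr\Vert^2\le CV(\ell+1)^3h .
\]
For $\ell\ge1$, the companion $\check X^\ell$ has the law of $\widehat X^{\ell-1}$ and satisfies the same two bounds, with the same process $X$.
\end{lemma}

\begin{proof}
We include all vectors $G_i$ in the initial $\sigma$-field. Since $\chi_k$ is known at time $t_{k-1}$, the increments that drive the companion during step $k$ have the standard joint law given the past. This proves the claim about its law.

Let $\widetilde X_t$ be $x$ plus the integral in \eqref{incr} accumulated over $(s,t]$. By \eqref{tree}, $\bar X_k=\widetilde X_{t_k}+\mathcal E_k$, where $\mathcal E_k$ is a sum of at most $\ell+1$ vectors $\sqrt h\,G_i$. Gaussian concentration gives $\E\max_i\norm{G_i}^4\le C(d+\ell)^2$. Hence
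\begin{equation}\label{noise}
\bigl(\E\max_k\norm{\mathcal E_k}^4\bigr)^{1/2}\le Cd(\ell+1)^3h\le Cd .
\end{equation}
Put $r_k=\sqrt d+\norm{y_k}$. Then $\norm{a_k}+\norm{\sigma_k}\le Kr_k$ and $\int\norm{c_k}^j\dd\nu\le Cr_k^j$ for $j=2,4$. The BDG inequality, the Poisson isometry applied to the quadratic variation, and \eqref{noise} give
\[
\E\sup_{t'\le t}\Vert\widetilde X_{t'}\Vert^4\le CV^2+C\int_s^t\E\sup_{t''\le t'}\Vert\widetilde X_{t''}\Vert^4\,\dd t' .
\]
These moments are finite by induction over the steps. Gr\"onwall's lemma proves the fourth-moment bound, and the companion inherits it through its law.

Write $\epsilon_\ell=V(\ell+1)^3h$ and $e(t)=\E\sup_{t'\le t}\Vert X_{t'}-\widetilde X_{t'}\Vert^2$. For $t\in[t_{k-1},t_k)$ we have $\E\Vert\widetilde X_t-\widetilde X_{t_{k-1}}\Vert^2\le CVh$, and so
\begin{equation}\label{freeze}
\E\norm{X_t-y_k}^2\le3e(t)+C\epsilon_\ell .
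\end{equation}
Subtract the equations for $X$ and $\widetilde X$. The term $\sqrt h\,W''$ and the freezing of time each contribute at most $Cdh$ to $e(t)$. Doob's inequality, the Lipschitz conditions and \eqref{freeze} give $e(t)\le C\epsilon_\ell+C\int_s^te$. Thus $e(1)\le C\epsilon_\ell$.

For the companion, the difference of the equations contains the additional martingale $\kappa(W'-\check W')$. During step $k$ its scalar quadratic variation grows at the rate
\[
2\kappa^2d\,\chi_k\le2\Theta_k^2\le6\bigl(\norm{X_t-y_k}^2+\norm{X_t-\check y_k}^2+dh\bigr).
\]
The first term has mean at most $C\epsilon_\ell$ by what we have just proved. The second is controlled by the companion's version of \eqref{freeze}. The same Gr\"onwall argument therefore applies.

It remains to compare $\widetilde X$ with the output path. This comparison involves one scheme only, so it suffices to treat $\widehat X^\ell$. On $[t_{k-1},t_k)$,
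\[
\widetilde X_t-\widehat X_t^\ell=-\mathcal E_{k-1}+(t-t_{k-1})\Bigl(a_k-\int_{\rho>\sqrt h}c_k\,\dd\nu\Bigr)+r_k\sqrt h\,M^k_t,
\]
where the martingale $M^k$ collects the Wiener terms and the compensated jumps with $\rho\le\sqrt h$. The middle term has norm at most $Cr_k\sqrt h$, because $m(\sqrt h)\le h^{-1/2}$. Given the past, $M^k$ has jumps bounded by $K$, and its predictable quadratic variation grows at a rate at most $C/h$.

The function $y\mapsto\cosh\norm y$ is convex, with Hessian at most $\cosh\norm y\cdot I$. It\^o's formula and Gr\"onwall's lemma bound the conditional mean of $\cosh\Vert M^k_{t_k}\Vert$ by $C$. By Doob's inequality, $M^k_*=\sup_t\Vert M_t^k\Vert$ exceeds $y$ with conditional probability at most $Ce^{-y}$. Splitting at $y=2(\ell+1)$, we obtain
\[
\E\max_k(r_kM^k_*)^2\le y^2\,\E\max_kr_k^2+Ce^{-y/2}\sum_k\E r_k^2\le CV(\ell+1)^2 .
\]
Together with \eqref{noise}, this completes the proof.
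\end{proof}

\begin{lemma}\label{lem:system}
Assume \ref{N1}, \ref{A1} and \ref{A2}. The pair $(\widehat X^\ell,\check X^\ell)$ is a function of the record of an observed system with $n$ steps and $D\le2dn$. This system satisfies \ref{S1} and \ref{S2} with
\[
R_k=2\sqrt d+\norm{y_k}+\norm{\check y_k},\qquad
\delta_k=\frac{\tau}{KR_k\sqrt{n(\ell+1)}},\qquad
\Gamma_k=2K^2R_k^2\min\{n,\kappa^{-2}\}.
\]
For $\ell=0$ the companion is omitted. Under \ref{F1}, one may take $R_k=2\sqrt d$.
\end{lemma}

\begin{proof}
Take $h_k=t_k-t_{k-1}$. To each fine block $(i^-,i]$ assign $d$ coordinates, whose value after step $k$ is
\[
G_i+h^{-1/2}\sum_{i^-<j\le\min\{i,k\}}\Delta_j .
\]
They are revealed at step $i$. Treat the blocks of the companion in the same way, with $2h$ in place of $h$: their increments are accumulated over the fine steps, and block $i$ is revealed at step $2i$. No block changes after it is revealed. By \eqref{tree}, the record $H_{k-1}$ determines $y_k$ and $\check y_k$. Since $\delta_k\le\sqrt h$, the final record determines both output paths.

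During step $k$ the pair has jump coefficient $\mathbf c(z)=(c_k(z),\check c_k(z))\in\R^{2d}$. Let $\mathbf A$ be the covariance per unit time of its Wiener part. Then $f_k=\iota\mathbf c$ and $A_k=\iota\mathbf A\iota^\top$, where the linear map $\iota$ copies the two increments, with their scaling, into the blocks that contain the step. Its operator norm is at most $\sqrt{n(\ell+1)}$. Since $\norm{c_k}+\norm{\check c_k}\le KR_k\rho$, condition \ref{S1} follows.

For \ref{S2} it suffices to show that $\mathbf c^\top\mathbf A^{-1}\mathbf c\le\Gamma_k\rho^2$. The independent copies of $W''$ give $\mathbf A\succeq hI$, and hence the bound $nK^2R_k^2\rho^2$. If $\kappa>0$, we also have
\[
\mathbf A\succeq\kappa^2\begin{pmatrix}I&(1-\chi_k)I\\(1-\chi_k)I&I\end{pmatrix}.
\]
The matrix on the right has the eigenvalue $\kappa^2(2-\chi_k)\ge\kappa^2$ on vectors $(y,y)$, and $\kappa^2\chi_k$ on vectors $(y,-y)$. By \ref{A2}, $\norm{c_k-\check c_k}\le K\rho\min\{\Theta_k,R_k\}$. As $R_k^2\ge d$,
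\[
\mathbf c^\top\mathbf A^{-1}\mathbf c\le\kappa^{-2}\Bigl(\norm{\mathbf c}^2+\frac{\norm{c_k-\check c_k}^2}{\chi_k}\Bigr)\le2\kappa^{-2}K^2R_k^2\rho^2 .
\]
Under \ref{F1}, all these estimates hold with $R_k=2\sqrt d$.
\end{proof}

\subsection{Approximation of $u$ at a point}

\begin{theorem}\label{thm:point}
Assume \ref{N1}--\ref{N2} and \ref{A1}--\ref{A3}. There are $C=C(K)$ and an absolute constant $p$ such that the following holds for all $d\ge1$, $\kappa\in[0,1]$, $\varepsilon\in(0,1)$ and $(s,x)$, with $V=d+\norm x^2$.
\begin{enumerate}[label=(\roman*)]
\item An algorithm that uses only point evaluations computes $u(s,x)$ with root mean square error at most $\varepsilon$ and cost at most
\[
C\,V^{2\alpha}\,\varepsilon^{-2}\max\{\varepsilon,\kappa\}^{-2(\alpha-1)}\log^p(eV/\varepsilon).
\]
In particular, for $\kappa=1$ the cost is at most $CV^4\varepsilon^{-2}\log^p(eV/\varepsilon)$, without \ref{N2}.
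\item If compensators are supplied, cost $CV^2\varepsilon^{-2}\log^p(eV/\varepsilon)$ suffices for every $\kappa\in[0,1]$, without \ref{N2}.
\end{enumerate}
The expected number of other operations is at most $d^3$ times these bounds. Both statements also hold for $\E F(X)$, where $F$ is a measurable functional of the path on $[s,1]$ that is $K$-Lipschitz for the supremum norm and has $|F(0)|\le K\sqrt d$. An evaluation of $F$ on a step function is charged by its number of pieces.
\end{theorem}

\begin{proof}
Let $U$ be an independent uniform variable on $[0,1]$. For a path $y$, put
\[
F(y,U)=g(y_1)+1_{U\ge s}\,b(U,y_U).
\]
By \eqref{FK}, $u(s,x)=\E F(X,U)$. We use only that $F$ is $2K$-Lipschitz in $y$ and that $|F(0,U)|\le K\sqrt d$. The proof thus covers path functionals as well.

Fix a top level $\ell_*$ and put $n_*=2^{\ell_*}$. For each $\ell\le\ell_*$, take $N_\ell=n_*2^{-\ell}$ independent copies of $(\widehat X^\ell,\check X^\ell,U)$, independently across levels. Define the multilevel estimator
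\[
\mathcal S=\sum_{\ell=0}^{\ell_*}\frac1{N_\ell}\sum_{i=1}^{N_\ell}\bigl[F(\widehat X^{\ell,i},U_{\ell,i})-F(\check X^{\ell,i},U_{\ell,i})\bigr],
\]
where the second term is absent for $\ell=0$. By Lemma~\ref{lem:euler}, the expectations telescope, the squared bias is at most $CV(\ell_*+1)^3/n_*$, and a bracket of level $\ell$ has second moment at most $CV(\ell+1)^32^{-\ell}$. Consequently,
\begin{equation}\label{mse}
\E|\mathcal S-u(s,x)|^2\le CV(\ell_*+1)^4/n_* .
\end{equation}
Choose the least $\ell_*$ for which the right-hand side is at most $\varepsilon^2/20$. Let $L\ge\log(eV/\varepsilon)$, and write $\lesssim$ for an inequality up to a factor $CL^{p'}$ with $p'$ absolute. Then $\ell_*\le CL$ and $n_*\lesssim V\varepsilon^{-2}$.

Concatenate the observed systems of Lemma~\ref{lem:system} for all copies. The result is one observed system with $D\lesssim V^2\varepsilon^{-2}$. At a level with $n$ steps, put $n_\kappa=\min\{n,\kappa^{-2}\}\ge1$. Since $\alpha\le2$, we have $n_\kappa n^{\alpha-2}\le n_\kappa^{\alpha-1}$. By \ref{N2},
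\[
\omega_k\lesssim R_k^2n+R_k^2\,n_\kappa\,(R_k^2n)^{\alpha-1}\le2R_k^{2\alpha}\,n\,n_\kappa^{\alpha-1}.
\]
Lemma~\ref{lem:euler} gives $\E R_k^{2\alpha}\le CV^\alpha$. Also $n_\kappa\lesssim V\max\{\varepsilon,\kappa\}^{-2}$ and $N_\ell\,n=n_*$. Summation gives
\begin{equation}\label{work}
\E\mathcal W\lesssim V^{2\alpha}\varepsilon^{-2}\max\{\varepsilon,\kappa\}^{-2(\alpha-1)} .
\end{equation}
If compensators are supplied, we use the variant with $\Gamma_k=0$ and obtain $\E\mathcal W\lesssim V^2\varepsilon^{-2}$.

Let $Q$ be twenty times the relevant upper bound on $\E\mathcal W$. Then $D+Q\le CL^{p'}(V/\varepsilon)^4$. Taking $L$ to be a sufficiently large multiple of $\log(eV/\varepsilon)$ therefore gives $(D+Q)e^{-L}\le1/20$.

Run the sampler and evaluate $\mathcal S$ on its record, returning zero if it halts early. In the true system, the event $\{|\mathcal S-u(s,x)|\le\varepsilon,\ \mathcal W\le Q\}$ has probability at least $18/20$, by Markov's inequality. The variables $U_{\ell,i}$ are independent of the record. By Proposition~\ref{prop:sampler}, the sampler's output is within $\varepsilon$ of $u(s,x)$ with probability at least $17/20$. One run has cost at most $CQ$.

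Take the median of $\lceil CL\rceil$ independent runs and project it onto an interval $[-C\sqrt V,C\sqrt V]$ that contains $u(s,x)$. By Hoeffding's inequality, the mean square error is at most $2\varepsilon^2$. Replacing $\varepsilon$ by $\varepsilon/2$ proves (i) and (ii).

At any time, at most $2d(\ell_*+1)$ coordinates have been changed but not yet revealed. The other unrevealed coordinates are independent standard normal variables and need not be stored. Each update, test and conditioning thus takes $\lesssim d^3$ operations.
\end{proof}

\subsection{The induced network}

As in \cite{Baranek}, a \emph{network} is a fixed finite computational graph with input $(s,x)$ and stored real parameters. Its gates are evaluations of the coefficients, arithmetic operations, square roots, and masks given by comparisons.

\begin{theorem}\label{thm:net}
Assume \ref{N1}--\ref{N2}, \ref{A1}--\ref{A3} and \ref{F1}--\ref{F2}. There are $C=C(K)$ and an absolute constant $p$ with the following property. For $\varepsilon\in(0,1)$, put
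\[
\mathcal Q=C\,d^{2\alpha}\,\varepsilon^{-2}\max\{\varepsilon,\kappa\}^{-2(\alpha-1)}\log^p(ed/\varepsilon).
\]
There is a random network $\Phi:[0,1]\times\R^d\to\R$ such that, with probability at least $3/4$,
\[
\norm{u-\Phi}_{L^2(\mu_f)}\le\varepsilon
\]
and $\Phi$ has at most $\mathcal Q$ coefficient gates, $d\mathcal Q$ stored parameters and $d^3\mathcal Q$ other gates. The law of its graph and parameters does not depend on $a,\sigma,b,c,g$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:system} with $R_k=2\sqrt d$. The intensities of all marks and atoms then depend on the level, but not on the input, the state or the coefficients. The work is deterministic and is largest for $s=0$. Take this largest value as the budget $Q$, so that the budget is never exceeded.

For each copy, draw all marks and atoms on the time interval $[0,1]$ once. Store them with their times and values of $\rho$, their choices between the two updates, and their variables $Y$. Store also the variable $U$ and the standard normal vectors used to reveal the blocks. On input $(s,x)$, mask the marks and atoms with time at most $s$, and perform the updates in the stored order. The test $P\succeq\frac12I$ and Gaussian conditioning are carried out by elimination, with masks and square roots. After a failure, a flag sets the output to zero, and $P$ is reset to $I$ so that later gates remain defined. Finally, project the value of $\mathcal S$ onto $[-C\sqrt V,C\sqrt V]$.

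This defines a finite graph $\Phi$, jointly measurable in the input and the stored data. For each fixed input it runs the sampler of Proposition~\ref{prop:sampler}. Its squared error never exceeds $CV$. By \eqref{mse} and that proposition,
\[
\E|\Phi(s,x)-u(s,x)|^2\le CV\bigl[(\ell_*+1)^4/n_*+(D+Q)e^{-L}\bigr].
\]
By \ref{F2}, $\int V\,\dd\mu_f\le Cd$. Choose $n_*\le Cd\varepsilon^{-2}\log^4(ed/\varepsilon)$ and then $L=C\log(ed/\varepsilon)$ so that $\E\norm{u-\Phi}^2_{L^2(\mu_f)}\le\varepsilon^2/8$. This is possible because $Q$ satisfies \eqref{work} with $d$ in place of $V$.

The number of steps, marks and atoms has mean at most $Q$. By Markov's inequality, with probability at least $3/4$ this number is at most $8Q$ and the error is at most $\varepsilon$. Each of these items needs $O(1)$ coefficient gates, $O(d)$ parameters and $O(d^3L^3)$ other gates.
\end{proof}

\section{Lower bounds}\label{sec:lower}

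If all jumps lie in a lattice of spacing $\delta$, the position modulo $\delta$ carries the exact value of the compensator. Diffusion hides this value only when $\kappa$ is much larger than $\delta$. We combine this observation with the classical reduction to testing the bias of a coin; see \cite{Novak} for lower bounds of this type.

In this section $a=0$, $\sigma=0$, $b=0$ and $(s,x)=(0,0)$, and $g$ is known to the algorithm. An algorithm is \emph{$\varepsilon$-accurate} if, for every admissible $c$, its error is at most $2\varepsilon$ with probability at least $3/4$. Root mean square error at most $\varepsilon$ implies this property.

\begin{theorem}\label{thm:lower}
There are absolute constants $C_2,c_2>0$ such that the following holds. Let $\nu$ be nonatomic and satisfy \ref{N1}. Put $\delta=\max\{\kappa/2,\,8C_2\varepsilon\}$ and suppose that $m(\delta)\ge4C_2\varepsilon$. Then there is a $1$-Lipschitz function $g$ with $g(0)=0$ for which every $\varepsilon$-accurate algorithm using point evaluations has cost at least
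\[
c_2\,\varepsilon^{-2}\,m(\delta)^2 .
\]
This holds in every dimension, already for coefficients $c=c(z)$ with $\norm{c(z)}\le\rho(z)$.
\end{theorem}

\begin{proof}
Put $C_2=10e^{8\pi^2}$ and $\eta=C_2\varepsilon$. On $\{\rho>\delta\}$ let $\bar\rho=\delta\lfloor\rho/\delta\rfloor\in[\rho/2,\rho]$, and let $\bar\rho=0$ elsewhere. Then
\[
\bar m:=\int\bar\rho\,\dd\nu\ge m(\delta)/2,\qquad \vartheta:=\eta/\bar m\le1/2 .
\]
Divide $\{\rho>\delta\}$ into $J$ Borel sets of equal $\bar\rho\,\nu$-measure. For signs $\xi_1,\dots,\xi_J$, let $c(z)=\xi_j\bar\rho(z)e_1$ on the $j$th set, and $c=0$ elsewhere. The first coordinate of the compensator is $I_\xi=\bar mJ^{-1}\sum_j\xi_j$.

Take $g(x)=\frac\delta{2\pi}\sin(2\pi x_1/\delta)$. There are finitely many nonzero jumps, and each is a period of $g$. Therefore
\[
u(0,0)=\E\,g(\kappa W_1'-I_\xi e_1)=-\frac\delta{2\pi}\,e^{-2\pi^2\kappa^2/\delta^2}\sin\frac{2\pi I_\xi}\delta .
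\]
Under $\Pra_\pm$, let the signs be independent with mean $\pm\vartheta$. For large $J$, we have $\pm I_\xi\in[\eta/2,2\eta]$ with $\Pra_\pm$-probability at least $0.99$. Since $2\eta\le\delta/4$ and $\kappa\le2\delta$, on this event
\[
\mp u(0,0)\ge e^{-8\pi^2}\eta/\pi>2\varepsilon .
\]
Thus the sign of the output of an $\varepsilon$-accurate algorithm distinguishes $\Pra_+$ from $\Pra_-$, with error probability at most $0.26$ under each. If its cost is $N$, stop it when it requests more than $25N$ evaluations. By Markov's inequality, both error probabilities remain at most $0.3$.

An evaluation reveals at most one new sign, and this sign is independent of everything seen before. The stopped test is therefore a function of internal randomness and at most $25N$ independent signs. The relative entropy between the two laws of one sign is $\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le4\vartheta^2$. Pinsker's inequality gives $0.4\le(50N\vartheta^2)^{1/2}$. Since $\vartheta\le2C_2\varepsilon/m(\delta)$, the claim follows.
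\end{proof}

For $\alpha\in(1,2)$, let $\nu_\alpha(\dd z)=\frac{2-\alpha}2|z|^{-1-\alpha}1_{0<|z|\le1}\,\dd z$ be the truncated stable measure on the first coordinate axis, with $\rho(z)=\norm z$. It satisfies \ref{N1}, and $m(\delta)=\frac{2-\alpha}{\alpha-1}(\delta^{1-\alpha}-1)$ for $\delta\le1$. So \ref{N2} holds with a constant depending on $\alpha$.

\begin{corollary}\label{cor:lower}
For each $\alpha\in[1,2]$ there are $c_\alpha,\varepsilon_\alpha>0$ such that the following holds for all $\varepsilon\le\varepsilon_\alpha$, $\kappa\in[0,1]$ and $d\ge1$.
\begin{enumerate}[label=(\roman*)]
\item There are $\nu,\rho,g$ satisfying \ref{N1}, \ref{N2} and \ref{A3} with $K=1$ for which every $\varepsilon$-accurate algorithm using point evaluations has cost at least
\[
c_\alpha\,\varepsilon^{-2}\max\{\varepsilon,\kappa\}^{-2(\alpha-1)}.
\]
For $\alpha\in(1,2)$, the same bound holds for the fixed measure $\nu_\alpha$.
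\item For $\alpha\in(1,2)$, $\nu=\nu_\alpha$ and $g(x)=\cos x_1$, the cost is at least $c_\alpha\varepsilon^{-2}$ even if compensators are supplied.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For small $\varepsilon$, the number $\delta$ of Theorem~\ref{thm:lower} is at most $1/2$. It is comparable to $\max\{\varepsilon,\kappa\}$. Let $\nu$ be uniform on the segment $(\delta,2\delta]e_1$, with mass $\delta^{-\alpha}/4$, and let $\rho(z)=\norm z$. Then \ref{N1} holds with $K=1$. For $\delta'<2\delta$ we have $m(\delta')\le\delta^{1-\alpha}/2\le(\delta')^{1-\alpha}$, and $m(\delta')=0$ otherwise. This gives \ref{N2}. Since $m(\delta)\ge\delta^{1-\alpha}/4$, Theorem~\ref{thm:lower} applies. For $\nu_\alpha$, use the formula for $m(\delta)$ above.

(ii) Divide $\{1/2<|z|\le1\}$ into $J$ symmetric sets of equal measure, and let $\lambda$ be their total mass. Put $c(z)=\frac14(1+\xi_j)\operatorname{sign}(z)\,e_1$ on the $j$th set, and $c=0$ elsewhere. All truncated compensators vanish, so they reveal nothing. With $\bar\xi=J^{-1}\sum_j\xi_j$,
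\[
u(0,0)=\exp\Bigl(-\frac{\kappa^2}2-\frac\lambda2\bigl(1-\cos\tfrac12\bigr)(1+\bar\xi)\Bigr).
\]
The derivative in $\bar\xi\in[-1,1]$ is bounded away from zero, uniformly in $\kappa$. Take $\vartheta$ to be a sufficiently large multiple of $\varepsilon$, and compare the output with the value of $u(0,0)$ at $\bar\xi=0$. The testing argument of Theorem~\ref{thm:lower} then gives the claim.
\end{proof}

\section{Conclusions}

Under \ref{N1}--\ref{N2} and \ref{A1}--\ref{A3}, the worst-case cost of solving \eqref{pide} at a point from point values of the coefficients is given by \eqref{rate}, up to logarithms and a polynomial in $d+\norm x^2$. With a fixed Laplacian, arbitrarily active state-dependent jumps leave the Monte Carlo exponent unchanged. Without it, the exponent is $2\alpha$, and supplying the compensators restores the exponent two. Under \ref{F1}--\ref{F2}, the upper bound for point evaluations is realized by a single network on the entire domain.

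The lower bounds concern methods that learn $c$ by evaluating it, over a class with no regularity in $z$. With $\mu_f$ the point mass at $(0,0)$, they apply to random networks drawn independently of the coefficients, such as those of Theorem~\ref{thm:net}. They do not apply to parameters fitted to one particular $c$. We have not optimized the powers of the dimension and of the logarithm, and we make no claim about practical efficiency.

\end{document}
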